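# Exact Budget-Feasible Procurement from Learned Mechanisms at an Optimal Square-Root Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned procurement mechanisms usually meet their economic constraints only approximately. Chen et al. (NeurIPS 2026) use mixed-integer programs to turn learned menus into a mechanism with exact individual rationality (IR), dominant-strategy incentive compatibility (DSIC) and budget feasibility. Their theorem does not bound the buyer's loss, and we show that almost all utility can be lost. We give a closed-form transformation with the same three guarantees and a utility bound of optimal order. It accepts an arbitrary mechanism, which need not be truthful, and uses no solver. Suppose that costs are independent, and let $\gamma$ be the mechanism's expected overspending plus its density-weighted expected regret. The transformation loses at most $2\sqrt\gamma$ of each seller's item in expectation, and no transformation can improve this bound by more than a factor of four. The square root is necessary even for exactly truthful menus. We also treat sellers with $d$ items each, a case that Chen et al. left open, and show that the best possible exponent of the violation is then $\Theta(1/d)$.

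## 1 Introduction

A buyer who procures from strategic sellers under a hard budget needs a mechanism that is truthful, never pays a seller below cost, and never overspends [2]. Neural networks can find mechanisms with high utility for a given cost distribution. They are trained with penalties, however, so some violations remain and must be removed before deployment.

BFMNet, due to Chen et al. [1], removes budget violations as follows. A network offers each seller a menu that ignores that seller's bid. One mixed-integer linear program (MILP) per seller then adjusts the prices. The main theorem of that work [1, Theorem 3] states that the result is exactly IR, DSIC and budget feasible.

A mechanism that buys nothing also has these three properties, and the retention of utility is supported in [1] only by experiments. The obstacle to a proof is that a seller's menu must be safe for every bid she could submit. A violation at one unlikely bid can therefore change her outcome at all bids. We determine how much utility this effect must cost. Our contributions are as follows:

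- **Exact guarantees with a utility bound.** Theorem 1 gives the conclusions of [1, Theorem 3] without its hypothesis of self-bid-independent menus and without MILPs. It adds a loss bound of $2\sqrt\gamma$ per seller. For menus, the bound holds for every product distribution.
- **Matching lower bounds.** Theorem 3 shows that this rate is optimal and that independence cannot be dropped. Proposition 1 gives menus on which the MILP transformation loses almost everything and ours loses almost nothing.
- **Multi-item sellers.** Theorem 2 gives exact guarantees with polynomially small loss for $d$ items per seller. Theorem 4 shows that its exponent has the right order in $d$.

## 2 Related Work

**Budget-Feasible Mechanisms.** Singer [2] introduced the model, and its prior-free approximation ratios continue to improve [3, 4]. In the Bayesian setting, Balkanski and Hartline [5] use posted prices to pass from a budget in expectation to a hard budget, with guarantees that improve in large markets. Eden et al. [6] obtain a constant-factor result of this kind for value minus payments. These works design mechanisms for particular valuation classes. We start from a given mechanism, and our loss vanishes with its violations in a market of any size.

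**Automated Mechanism Design.** RegretNet [7] penalizes expected ex-post regret. GemNet [8] learns menus and repairs them with MILPs, and BFMNet [1] adapts this approach to procurement. These last two are the closest works. We take from them the scan over a seller's counterfactual bids, and from [1] the proportional sharing of the budget. Earlier, Narasimhan and Parkes [9] used a method of Hashimoto [10] to remove feasibility violations from learned assignment rules while keeping them strategy-proof. The authors of [8] ask for a reduction from small expected regret to exact DSIC in auctions. We give such a reduction for budget-constrained procurement.

**Black-Box Transformations.** Replacing a bid by a surrogate with the same distribution is a standard route to Bayesian incentive compatibility [11–13]. Conitzer et al. [14] obtain Bayesian truthfulness from small expected regret under uniform distributions. Gonczarowski and Weinberg [15] obtain exact DSIC when learning single-parameter auctions for revenue. Dominant-strategy reductions from arbitrary welfare algorithms face strong query lower bounds [16]; our input differs in that it comes with nearly truthful payments. We also use the ranking of a bid among samples, as in [17], Myerson's payments [18], and the price-discounting argument usually attributed to Nisan (see [12, 19]).

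## 3 Preliminaries

We use the model of [1] and fix the public values and the budget $B>0$. Seller $i\in[n]$ has a private cost $c_i\ge0$, and $\boldsymbol c\sim F=\prod_iF_i$. A mechanism $\mathcal M=(\boldsymbol x,\boldsymbol p)$ is a Borel map from bids to allocations and nonnegative payments. Allocations $x_i$ lie in $[0,1]$ in the divisible setting and in $\{0,1\}$ in the indivisible setting. We write $P=\sum_ip_i$. The three requirements, each imposed at every profile, are:

- **Individual Rationality (IR):** $p_i(\boldsymbol c)\ge c_ix_i(\boldsymbol c)$.
- **Dominant-Strategy Incentive Compatibility (DSIC):** $b_i=c_i$ maximizes $p_i(b_i,\boldsymbol b_{-i})-c_ix_i(b_i,\boldsymbol b_{-i})$.
- **Budget Feasibility:** $P(\boldsymbol b)\le B$.

A mechanism is *exact* if it is a distribution over deterministic mechanisms that satisfy all three.

The buyer's expected utility under truthful bids is $\operatorname{val}(\mathcal M)=\mathbb E\,V(\boldsymbol x(\boldsymbol c))$. Fix weights $w_i\ge0$ with
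$$|V(\boldsymbol x)-V(\boldsymbol x')|\le\sum_iw_i|x_i-x_i'|,\qquad W=\sum_iw_i.\tag{1}$$
For additive $V$, the weights are the item values. Every valuation on indivisible items satisfies (1), with $w_i$ the largest absolute marginal value of item $i$.

We measure the violations of a *base mechanism* $\mathcal M$ in two ways. Its *overspending* is
$$\operatorname{ov}(\boldsymbol b)=\begin{cases}1-B/\max\{B,P(\boldsymbol b)\}&\text{(divisible)},\\ \mathbf 1[P(\boldsymbol b)>B]&\text{(indivisible)}.\end{cases}$$
In both cases $(1-\operatorname{ov})P\le B$. Its *regret* counts both misreporting and opting out:
$$r_i(\boldsymbol c)=\max\Big\{0,\ \sup_{b_i}\big[p_i(b_i,\boldsymbol c_{-i})-c_ix_i(b_i,\boldsymbol c_{-i})\big]\Big\}-\big[p_i(\boldsymbol c)-c_ix_i(\boldsymbol c)\big].$$
Let $\beta=\mathbb E\operatorname{ov}(\boldsymbol c)$ and $rgt_i=\mathbb E\,r_i(\boldsymbol c)$. Let $\rho_i$ bound the density of $F_i$, with $\rho_i=\infty$ if there is no bounded density. With the convention $\infty\cdot0=0$, define
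$$\gamma=\beta+2\max_i\rho_i\,rgt_i.\tag{2}$$
The base menus of [1] have zero regret. For them, $\gamma=\beta\le\Pr[P>B]$, and no density is needed.

## 4 Exact Mechanisms Through Sampled Menu Transformation

Section 4.1 replaces the uniform grid of [1] by samples from the prior. Section 4.2 constructs the menus and states the main theorem. Section 4.3 relates the theorem to the training loss, and Section 4.4 treats multi-item sellers.

### 4.1 Sampled Grids

Fix an integer $m\ge1$. Before seeing any bids, draw $m$ independent samples from each $F_i$. Give each sample, and each seller's future bid, an independent uniform label that is used only to break ties. The samples and labels form the *seed*.

Consider seller $i$, with sorted samples $g_1\le\dots\le g_m$. The *rank* $k(b_i)\in[m+1]$ is one plus the number of samples that precede her bid. Her *surrogate* is
$$s_i=\begin{cases}g_{k(b_i)}&\text{if }k(b_i)\le m,\\ g_1&\text{if }k(b_i)=m+1.\end{cases}$$
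Thus bids are rounded up, and a bid above all samples wraps around to the smallest. Such a seller will not trade. The wrap-around gives $s_i$ exactly the distribution $F_i$, so rounding introduces no distribution shift, however many sellers there are.

### 4.2 Closed-Form Menu Transformation

For $k\in[m]$, evaluate the base mechanism to obtain $x^k=x_i(g_k,\boldsymbol s_{-i})$ and $p^k=p_i(g_k,\boldsymbol s_{-i})$. We make three corrections.

**Monotone envelope.** Make the allocations nonincreasing and compute their Myerson payments:
$$z^k=\min_{l\le k}x^l,\qquad q^k=g_kz^k+\sum_{l=k+1}^m(g_l-g_{l-1})z^l.$$

**Participation fee.** Let $\phi=\max_k(q^k-p^k)_+$. Subtracting $\phi$ keeps every new payment at or below its base payment.

**Budget scale.** Let $\theta=1-\max_k\operatorname{ov}(g_k,\boldsymbol s_{-i})$.

Seller $i$'s menu is
$$\big\{\big(\theta z^k,\ \theta(q^k-\phi)\big):k\in[m]\big\}\cup\{(0,0)\}.\tag{3}$$
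She receives option $k=k(b_i)$ if $k\le m$ and $q^k-b_iz^k\ge\phi$. Otherwise she receives $(0,0)$. Call the resulting mechanism $\hat{\mathcal M}=(\hat{\boldsymbol x},\hat{\boldsymbol p})$. It evaluates the base mechanism at $nm$ profiles. Given those outcomes and their total payments, each menu takes $O(m)$ arithmetic operations.

**Theorem 1 (Economic Guarantees with Utility Retention).** *Let $\mathcal M$ be any base mechanism.*

1. *For every seed, $\hat{\mathcal M}$ satisfies IR, DSIC and budget feasibility at every bid profile. In the indivisible setting its allocations are binary.*
2. *If $\boldsymbol c\sim F$, then $\boldsymbol s\sim F$ and $\hat{\boldsymbol x}(\boldsymbol c)\le\boldsymbol x(\boldsymbol s)$. For every seller $i$,*
$$\mathbb E\big[x_i(\boldsymbol s)-\hat x_i(\boldsymbol c)\big]\le\frac1{m+1}+m\gamma.\tag{4}$$

*In particular, if $0<\gamma\le1$ and $m=\lfloor\gamma^{-1/2}\rfloor$, then*
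$$\operatorname{val}(\hat{\mathcal M})\ge\operatorname{val}(\mathcal M)-2W\sqrt\gamma.\tag{5}$$

Part 1 is proved in Appendix A and the rest in Appendix B. Any upper bound on $\gamma$ may be used in its place. The transformation never consults $V$, so (5) holds for all valuations satisfying (1) at once. For a given $V$, some fixed seed satisfies (5), which gives a deterministic mechanism.

### 4.3 From Training Loss to Utility

With exact seller choices, the population version of the training loss in [1] is
$$\mathcal L_\lambda(\mathcal M)=-\operatorname{val}(\mathcal M)+\lambda\,\mathbb E(P-B)_+.$$
Theorem 1 turns this loss into a guarantee for the deployed mechanism. Let $\mathrm{OPT}$ be the supremum of $\operatorname{val}$ over exact mechanisms.

**Corollary 1 (Penalty Gap).** *In the divisible setting, let $\mathcal M$ be IR and DSIC, let $\lambda B\ge W>0$, and take $m=\lfloor\lambda B/W\rfloor$. Then*
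$$\operatorname{val}(\hat{\mathcal M})\ge-\mathcal L_\lambda(\mathcal M)-\frac{W^2}{\lambda B}.$$
*If $\mathcal M$ minimizes $\mathcal L_\lambda$ over IR and DSIC mechanisms to within $\xi$, then $\operatorname{val}(\hat{\mathcal M})\ge\mathrm{OPT}-\xi-W^2/(\lambda B)$.*

The proof is in Appendix B.

### 4.4 Multi-Item Sellers

Now let each seller own $d$ items. Her cost vector is $c_i\in[0,1]^d$, her allocation lies in $[0,1]^d$ or $\{0,1\}^d$, and she incurs cost $\langle c_i,x_i\rangle$. Sellers are independent, and each $F_i$ has density at most $\rho$. The costs of one seller's items may be correlated. We read (1) with $\|x_i-x_i'\|_\infty$ and put
$$\bar\gamma=\Pr[P>B]+\max_irgt_i.$$

**Theorem 2 (Multi-Item Guarantees).** *For every base mechanism with $0<n\bar\gamma\le1$, there is an exact mechanism with*
$$\operatorname{val}(\hat{\mathcal M})\ge\operatorname{val}(\mathcal M)-23\,d^2\rho\,W\,(n\bar\gamma)^{1/(2d+4)}.$$
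*Each seller supplies either nothing or a bundle that $\mathcal M$ assigns to her at some profile.*

Rounding up no longer controls a seller's choice in several dimensions. Instead, a discount and a fee ensure that whichever option she chooses pays no more than her surrogate's option. Convexity of her utility then shows that the two bundles are close on average. Appendix C gives the construction, which again uses no solver, and the proof.

## 5 Tightness and Comparison

The *loss* of an exact mechanism $\mathcal M'$ is $\operatorname{val}(\mathcal M)-\operatorname{val}(\mathcal M')$. The next two theorems apply to all exact mechanisms, however they are computed. All proofs for this section are in Appendix D.

**Theorem 3 (Optimality).** *Let $0<\gamma\le1/8$. The following hold in both the divisible and the indivisible setting.*

1. *There are two-seller base menus with zero regret and violation $\gamma$ for which every exact mechanism loses at least $W\sqrt\gamma/4$.*
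2. *For every $n$, there is a base mechanism with violation $\gamma$, uniform costs and $V=\sum_ix_i$ for which every exact mechanism loses at least $W\sqrt\gamma/2$.*
3. *For every $\lambda>0$, there are menus with $W=2$, $B=1$ and $-\mathcal L_\lambda\ge\mathrm{OPT}+1/(4+4\lambda)$.*
4. *With correlated costs, there are menus that overspend with probability zero, yet every exact mechanism loses at least half of their utility.*

So the rates in Theorem 1 and Corollary 1 are both optimal. In part 2, shrinking all costs, payments and the budget makes the regret arbitrarily small without changing the loss. The density factor in (2) is therefore needed as well.

**Theorem 4 (Dependence on the Number of Items).** *Fix $d\ge4$. For every sufficiently small $\delta>0$, there is a divisible two-seller instance with $\rho,W=O_d(1)$, and an IR and DSIC base mechanism with $\bar\gamma\le\delta$, for which every exact mechanism loses $\Omega_d(\delta^{20/(d+21)})$.*

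**Proposition 1 (Comparison with the MILP Transformation).** *For every $H\ge2$, there are two-seller menus with uniform costs, additive utility $2$ and $\mathbb E(P-B)_+\le2/H$ such that:*

- *the transformation of [1] on the grid $\{0,h,\dots,1\}$ has utility at most $6/H+h$;*
- *the transformation of Theorem 1 has utility at least $2-6/H$.*

## 6 Discussion and Future Work

For single-item sellers with independent costs, making a learned mechanism exact costs the square root of its violation. A closed-form transformation attains this rate, whether or not the learned mechanism is menu-based.

**Limitations.** Unlike the transformation of [1], ours needs samples from the prior, and the multi-item version also needs cell probabilities. A wrong prior can affect utility but not the economic guarantees. Our bounds are additive and worst-case, and we report no experiments. The regret in Theorem 3(2) comes from violations of IR, and the valuation in Theorem 4 is not monotone.

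**Future Work.** The optimal multi-item exponent lies between $1/(2d+4)$ and $20/(d+21)$, and we do not determine it exactly. It would also be useful to know whether additive buyer valuations allow an exponent independent of $d$.

## References

[1] P. Chen, X. Liu, H. Chan, Y. Lyu, X. Xu, and W. Wu. Learning menu-based mechanisms for truthful budget-feasible procurement. *NeurIPS*, 2026.

[2] Y. Singer. Budget feasible mechanisms. *FOCS*, 2010.

[3] N. Chen, N. Gravin, and P. Lu. On the approximability of budget feasible mechanisms. *SODA*, 2011.

[4] Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time. arXiv:2612.47310, 2026.

[5] E. Balkanski and J. D. Hartline. Bayesian budget feasibility with posted pricing. *WWW*, 2016.

[6] A. Eden, K. Goldner, E. Kerner, and T. Tsilivis. From welfare to utility: Generalized objectives in budget-feasible procurement. arXiv:2607.00101, 2026.

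[7] P. Dütting, Z. Feng, H. Narasimhan, D. C. Parkes, and S. S. Ravindranath. Optimal auctions through deep learning. *ICML*, 2019.

[8] T. Wang, Y. Jiang, and D. C. Parkes. GemNet: Menu-based, strategy-proof multi-bidder auctions through deep learning. arXiv:2406.07428, 2024.

[9] H. Narasimhan and D. C. Parkes. A general statistical framework for designing strategy-proof assignment mechanisms. *UAI*, 2016.

[10] T. Hashimoto. The generalized random priority mechanism with budgets. *Journal of Economic Theory*, 2018.

[11] J. D. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. *SODA*, 2011.

[12] C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. *EC*, 2012.

[13] Y. Cai, A. Oikonomou, G. Velegkas, and M. Zhao. An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *SODA*, 2021.

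[14] V. Conitzer, Z. Feng, D. C. Parkes, and E. Sodomka. Welfare-preserving ε-BIC to BIC transformation with negligible revenue loss. arXiv:2007.09579, 2020.

[15] Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. arXiv:1808.02458, 2018.

[16] K. Banihashem, M. T. Hajiaghayi, and B. Lucier. Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.

[17] J. D. Hartline and S. Taggart. Sample complexity for non-truthful mechanisms. *EC*, 2019.

[18] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[19] S. Chawla, J. D. Hartline, and R. Kleinberg. Algorithmic pricing via virtual valuations. *EC*, 2007.

## A Economic Guarantees

Fix the seed, a seller $i$ and the other bids. Put $z^{m+1}=q^{m+1}=0$ and
$$U(b)=\max_{k\in[m+1]}(q^k-bz^k).$$

**Lemma 1 (Seller Optimization).** *The maximum defining $U(b)$ is attained at $k(b)$.*

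*Proof.* For $k\le m$ we have $q^k-q^{k+1}=g_k(z^k-z^{k+1})$. Hence
$$(q^k-bz^k)-(q^{k+1}-bz^{k+1})=(g_k-b)(z^k-z^{k+1}).$$
Since $z^k\ge z^{k+1}$, this is nonpositive for $k<k(b)$ and nonnegative for $k\ge k(b)$. ∎

*Proof of Theorem 1(1).* Menu (3) does not depend on $b_i$ and contains $(0,0)$. By Lemma 1, the assigned option maximizes the utility of a seller with cost $b_i$. This gives DSIC and IR. In particular, assigned payments are nonnegative.

If seller $i$ receives option $k$, then $(g_k,\boldsymbol s_{-i})=\boldsymbol s$. Therefore
$$\hat p_i=\theta(q^k-\phi)\le\theta p^k\le(1-\operatorname{ov}(\boldsymbol s))\,p_i(\boldsymbol s),\qquad \hat x_i\le x^k=x_i(\boldsymbol s).$$
The final bounds also hold if she receives $(0,0)$. Summing over sellers gives $\sum_i\hat p_i\le(1-\operatorname{ov}(\boldsymbol s))P(\boldsymbol s)\le B$. In the indivisible setting, both $\theta$ and $z^k$ are binary. ∎

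## B Utility Retention

**Lemma 2 (Surrogate Distribution).** *If $\boldsymbol c\sim F$, then $\boldsymbol s\sim F$ and $\Pr[k(c_i)=m+1]=1/(m+1)$.*

*Proof.* Seller $i$'s labelled cost and samples are $m+1$ i.i.d. points, almost surely distinct. Conditional on their unordered set, the cost is a uniformly random member. This gives the rank probability. The surrogate is the cyclic successor of the cost, so it is also a uniformly random member. Thus $s_i$ and $c_i$ have the same law. Different sellers use independent randomness. ∎

For a fixed seller $i$, write $r^k=r_i(g_k,\boldsymbol s_{-i})$ and $R=\sum_{k=1}^mr^k$.

**Lemma 3 (Regret Bounds the Corrections).** *We have $\phi\le R$ and $\sum_{k=2}^m(g_k-g_{k-1})(x^k-z^k)\le R$.*

*Proof.* Let $u^k=p^k-g_kx^k$. The definition of regret gives, for all $k,l\in[m]$,
$$u^k+r^k\ge0,\qquad u^k+r^k\ge u^l+(g_l-g_k)x^l.\tag{6}$$
For $a\le e$, sum the second inequality with $l=k+1$ over $a\le k<e$:
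$$u^a+\sum_{k=a}^{e-1}r^k\ge u^e+\sum_{k=a+1}^e(g_k-g_{k-1})x^k.\tag{7}$$
Taking $e=m$ and using $u^m\ge-r^m$ gives
$$p^a+R\ge g_ax^a+\sum_{k=a+1}^m(g_k-g_{k-1})x^k\ge q^a.$$
Thus $\phi\le R$.

Next, split $[m]$ into maximal intervals on which $z^k$ is constant. On such an interval $[a,e]$ we have $z^k=x^a$. By (6), $u^e+r^e\ge u^a-(g_e-g_a)x^a$. Adding this to (7) yields
$$\sum_{k=a+1}^e(g_k-g_{k-1})(x^k-z^k)\le\sum_{k=a}^er^k.$$
Since $x^a=z^a$, summing over the intervals proves the second claim. ∎

*Proof of Theorem 1(2).* Lemma 2 gives $\boldsymbol s\sim F$, and Appendix A gives $\hat{\boldsymbol x}(\boldsymbol c)\le\boldsymbol x(\boldsymbol s)$. Set $x^{m+1}=0$ and $k=k(c_i)$. The assignment rule implies
$$x_i(\boldsymbol s)-\hat x_i(\boldsymbol c)\le\mathbf 1[k=m+1]+(1-\theta)+(x^k-z^k)+z^k\,\mathbf 1[U(c_i)<\phi].\tag{8}$$
The first term has expectation $1/(m+1)$.

Each unsorted sample of seller $i$, together with $\boldsymbol s_{-i}$, has law $F$. Sorting does not change a sum over the samples. Hence
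$$\mathbb E[1-\theta]\le\mathbb E\sum_{l=1}^m\operatorname{ov}(g_l,\boldsymbol s_{-i})=m\beta,\qquad \mathbb E R=m\cdot rgt_i.$$

Suppose first that $rgt_i=0$. Then $R=\phi=0$ almost surely, and Lemma 3 gives $x^l=z^l$ whenever $g_l>g_{l-1}$. Equal samples have equal base outcomes, so $x^l=z^l$ for all $l$ by induction. Since $U\ge0$, the last two terms of (8) vanish.

Otherwise we may assume $\rho_i<\infty$. Condition on seller $i$'s samples and on $\boldsymbol s_{-i}$, which are independent of $c_i$. A rank $l\in\{2,\dots,m\}$ has probability at most $\rho_i(g_l-g_{l-1})$. By Lemma 3, the third term of (8) has conditional expectation at most $\rho_iR$.

The function $U$ is nonnegative, nonincreasing and piecewise linear, with $U'(b)=-z^{k(b)}$ almost everywhere. So the fourth term has conditional expectation at most
$$\rho_i\int_0^\infty-U'(b)\,\mathbf 1[U(b)<\phi]\,db\le\rho_i\phi\le\rho_iR.$$
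Adding the four bounds proves (4).

Since $\boldsymbol s\sim F$, inequality (1) now gives
$$\operatorname{val}(\hat{\mathcal M})\ge\operatorname{val}(\mathcal M)-\frac W{m+1}-Wm\gamma.\tag{9}$$
For $m=\lfloor\gamma^{-1/2}\rfloor$, each subtracted term is at most $W\sqrt\gamma$. ∎

*Proof of Corollary 1.* Here $\gamma=\beta\le\mathbb E(P-B)_+/B$. Substitute $m\le\lambda B/W<m+1$ into (9) to obtain the first claim. Every exact mechanism has $\mathcal L_\lambda=-\operatorname{val}$, so the infimum of $\mathcal L_\lambda$ is at most $-\mathrm{OPT}$. This gives the second claim. ∎

## C Multi-Item Transformation

### C.1 Construction

Let $t=(n\bar\gamma)^{1/(2d+4)}$ and $\epsilon=1/\lfloor1/t\rfloor$, so that $t\le\epsilon\le\min\{1,2t\}$. Put
$$\eta=\epsilon^2,\qquad \zeta=(d+1)\eta,\qquad \phi=(1+\epsilon)\zeta/\epsilon\le4d\epsilon.$$
Partition $[0,1]^d$ into $N=\eta^{-d}$ cubes of side $\eta$. A cube $Q$ is *light* for seller $i$ if $F_i(Q)<\epsilon/(nN)$, and *heavy* otherwise.

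For each seller and each of her heavy cubes, independently draw $g_Q$ from $F_i$ conditioned on $Q$. Set $s_i=g_Q$ if $b_i$ lies in a heavy cube $Q$, and $s_i=b_i$ otherwise. Under truthful bids, $\boldsymbol s\sim F$.

For seller $i$, let $(x^Q,p^Q)$ be her base outcome at $(g_Q,\boldsymbol s_{-i})$. For $c\in\mathbb R^d$, define
$$u(c)=\max\Big\{0,\ \max_{Q\text{ heavy}}\big(p^Q-\langle c,x^Q\rangle\big)\Big\}.$$
She is *blocked* if another seller bids in a light cube, or if some heavy $Q$ satisfies
$$P(g_Q,\boldsymbol s_{-i})>B\quad\text{or}\quad p^Q-\langle g_Q,x^Q\rangle<u(g_Q)-\eta.\tag{10}$$
A blocked seller is offered only $(0,0)$. An unblocked seller is also offered
$$\Big(x^Q,\ \frac{p^Q-\phi}{1+\epsilon}\Big)\qquad\text{for every heavy }Q.$$
Each seller receives a best option for her bid, with ties broken by a fixed rule.

### C.2 Proof of Theorem 2

**Lemma 4 (Exactness).** *For every choice of the points $g_Q\in Q$, the mechanism satisfies IR, DSIC and budget feasibility.*

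*Proof.* Each menu ignores its seller's bid and contains $(0,0)$, which gives DSIC and IR.

Suppose that an unblocked seller $i$ bids $b$ in a heavy cube $Q$. Moving from $g_Q$ to $b$ changes the cost difference between any two bundles by at most $d\eta$. Since (10) fails,
$$p^Q-\langle b,x^Q\rangle\ge u(b)-\zeta.\tag{11}$$
If she chooses option $Q'$, then her choice and (11) give
$$p^{Q'}-p^Q\ge(1+\epsilon)\langle b,x^{Q'}-x^Q\rangle\ge(1+\epsilon)(p^{Q'}-p^Q-\zeta).$$
Thus $p^{Q'}-\phi\le p^Q$, and she is paid at most $p^Q=p_i(\boldsymbol s)$.

Suppose that all bids lie in heavy cubes. If everyone is blocked, nothing is paid. Otherwise an unblocked seller has checked that $P(\boldsymbol s)\le B$, and the total payment is at most $P(\boldsymbol s)$.

If some seller bids in a light cube, all other sellers are blocked. She is either blocked too or paid at most $\max_Qp^Q\le B$. ∎

**Lemma 5 (Blocking Is Rare).** *The probability that some cost lies in a light cube or that seller $i$ is blocked is at most $\epsilon+t$.*

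*Proof.* Each seller's light cubes have total mass at most $\epsilon/n$. Event (10) implies that $(g_Q,\boldsymbol s_{-i})$ lies in $E=\{P>B\}\cup\{r_i>\eta\}$. Markov's inequality gives $F(E)\le\bar\gamma/\eta$. The profile $(g_Q,\boldsymbol s_{-i})$ has law $F$ conditioned on $c_i\in Q$. A union bound over heavy cubes therefore gives probability at most
$$\sum_{Q\text{ heavy}}\frac{F(E\cap\{c_i\in Q\})}{F_i(Q)}\le\frac{nN\bar\gamma}{\epsilon\eta}=t^{2d+4}\epsilon^{-2d-3}\le t.\qquad∎$$

**Lemma 6 (Choice Stability).** *Fix all the sampled points and the other bids, and suppose that seller $i$ is unblocked. Then*
$$\mathbb E_{c_i}\big[\|\hat x_i-x_i(\boldsymbol s)\|_\infty\,\mathbf 1[c_i\text{ lies in a heavy cube}]\big]\le8d^2\rho\epsilon+2\epsilon.$$

*Proof.* Write $c=c_i$ and $c'=(1+\epsilon)c$. The function $u$ is nonnegative, convex and piecewise linear, with partial derivatives in $[-1,0]$. Almost surely it is differentiable at $c'$. Put $x^*=-\nabla u(c')$.

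We first compare $\hat x_i$ with $x^*$. The seller supplies $x^*$ if $u(c')>\phi$, and supplies either $x^*$ or nothing otherwise. Integrating along coordinate $j$ gives $\mathbb E\big[x_j^*\,\mathbf 1[u(c')\le\phi]\big]\le\rho\phi$. Consequently,
$$\mathbb E\|\hat x_i-x^*\|_\infty\le d\rho\phi\le4d^2\rho\epsilon.\tag{12}$$

We next compare $x^*$ with $x^Q$, where $Q$ is the heavy cube containing $c$. Let $L=2d\epsilon$ and define
$$\psi(y)=u(c'+y)-u(c')+\langle x^*,y\rangle,\qquad D=\sum_{j=1}^d\big(\psi(Le_j)+\psi(-Le_j)\big).$$
The function $\psi$ is convex and nonnegative, so $0\le\psi\le D$ on the $\ell_1$-ball of radius $L$.

A convex function $f$ on $\mathbb R$ with slopes in $[-1,0]$ satisfies
$$\int_{\mathbb R}\big(f(y+L)-2f(y)+f(y-L)\big)\,dy=L^2\big(f'(+\infty)-f'(-\infty)\big)\le L^2.$$
Applying this along each coordinate gives $\mathbb ED\le d\rho L^2$.

Let $y_0=c-c'$, so that $\|y_0\|_1\le L/2$. By (11), $u(c+y)\ge u(c)-\zeta-\langle x^Q,y\rangle$ for all $y$. Equivalently,
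$$\psi(y_0+y)-\psi(y_0)\ge\langle x^*-x^Q,y\rangle-\zeta.$$
Taking $y=\pm Le_j/2$ gives $\|x^*-x^Q\|_\infty\le2(D+\zeta)/L$. The right side has expectation at most $4d^2\rho\epsilon+2\epsilon$. Adding (12) proves the lemma. ∎

Since $\rho\ge1$ and $\epsilon\le2t$, Lemmas 5 and 6 give
$$\mathbb E\|\hat x_i(\boldsymbol c)-x_i(\boldsymbol s)\|_\infty\le11d^2\rho\epsilon+t\le23d^2\rho t.$$
Theorem 2 follows from this bound, Lemma 4, inequality (1) and $\boldsymbol s\sim F$. ∎

## D Lower Bounds

By averaging, it suffices to consider deterministic exact mechanisms.

### D.1 Proof of Theorem 3

**Part 1.** Let $B=1$ and $V=(x_1+x_2-1)_+$, so that $W=2$. Each cost is $0$ with probability $q\le1/2$ and $1$ otherwise. Offer each seller a price of one minus the other seller's bid for her whole item, and break ties in favor of trade.

These menus obtain utility $1$ at every profile except $(1,1)$. They overspend only at $(0,0)$, where they pay $2$. Thus $\gamma=q^2$ in the indivisible setting and $\gamma=q^2/2$ in the divisible setting. Choose $q$ to give the required $\gamma$.

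Let $(\boldsymbol x',\boldsymbol p')$ be exact. At $(1,1)$, IR and the budget force $x_1'+x_2'\le1$, so the utility is zero. IR, followed by DSIC for a zero-cost seller, gives
$$V(\boldsymbol x'(0,1))\le x_2'(0,1)\le p_2'(0,1)\le p_2'(0,0).$$
The symmetric inequality and the budget at $(0,0)$ yield
$$V(\boldsymbol x'(0,1))+V(\boldsymbol x'(1,0))\le1.\tag{13}$$
The loss is therefore at least $q(1-q)\ge q/2\ge W\sqrt\gamma/4$.

**Part 2.** Let costs be uniform on $[0,1]$, and put $t=\sqrt\gamma$ and $B=n(1-t)$. The base mechanism buys every item at price $1-t$. It has $\beta=0$, $\rho_i=1$ and $rgt_i=t^2/2$, so its violation is $\gamma$.

For an exact mechanism, let $\bar x_i(c)$ be seller $i$'s expected allocation at cost $c$. By Myerson's payment identity and IR, her expected payment at $c$ is at least $c\bar x_i(c)+\int_c^1\bar x_i$. Since $0\le\bar x_i\le1$,
$$\mathbb E\,p_i'\ge\int_0^12c\,\bar x_i(c)\,dc\ge(\mathbb E\,x_i')^2.$$
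The Cauchy–Schwarz inequality gives $\sum_i\mathbb E\,x_i'\le\sqrt{nB}\le n-nt/2$. The base utility is $n=W$.

**Part 3.** In the instance of part 1, $\mathbb E(P-B)_+=q^2$. Hence $-\mathcal L_\lambda-\mathrm{OPT}\ge q-(1+\lambda)q^2$. Take $q=1/(2+2\lambda)$.

**Part 4.** Use the menus of part 1 with $\boldsymbol c$ uniform on $\{(0,1),(1,0)\}$. Their utility is $1$, and (13) bounds that of every exact mechanism by $1/2$. ∎

### D.2 Proof of Theorem 4

We let costs and quantities range over boxes whose sizes depend only on $d$. Rescaling to unit cubes changes $\rho$ and $W$ by factors that depend only on $d$. Let $k=d-3$, let $\epsilon$ be small, and put
$$\tau=\epsilon^2,\quad \mu=\tau^3,\quad \omega=(k+11)\tau,\quad \Delta=A\tau,\quad B=2(k+\epsilon k+\Delta),\quad \pi=B-k-\omega.$$
The constant $A=A(d)$ is chosen below. Constants hidden in $O(\cdot)$ depend only on $d$ and not on $A$.

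**Instance.** For $a,z\in[0,1]^k$, define vectors in $\mathbb R^d$ by
$$J(z)=(2z,\ \|\mathbf 1-z\|_2^2,\ 1,\ 0),\qquad \sigma(a)=(\mathbf 1-a,\ 1,\ \|a\|_2^2,\ 0).$$
Then $\langle\sigma(a),J(z)\rangle=k+\|a-z\|_2^2$. Define two families of bundles,
$$S(z)=\epsilon J(z)+e_d,\qquad T(z)=J(z)+10e_d.$$
Let $\mathcal G$ consist of all pairs $(S(z),T(z))$ and $(T(z),S(z))$. Set $V(\boldsymbol x)=(\tau-\operatorname{dist}_\infty(\boldsymbol x,\mathcal G))_+$, which satisfies (1) with $w_1=w_2=1$.

Each seller independently has one of two kinds of cost.

- With probability $1-\mu$ she is *ordinary*, with cost uniform on $[0,1]^{d-1}\times[k/2,3k/2]$.
- With probability $\mu$ she is *special*, with cost $(1+\xi_1)\sigma(a)+\xi_2e_{d-1}+\xi_3e_d$. Here $(a,\xi)$ is uniform on $[0,1]^k\times[0,\tau]^3$, and we call $a$ her *location*.

The special parametrization is injective, and its Jacobian has absolute value $(1+\xi_1)^k\ge1$. The two supports are disjoint, so the density is at most $1$.

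For a special seller, $T(z)$ costs at least $k+\|a-z\|_2^2$. This cost is uniquely minimized at $z=a$, where it is at most $k+\omega$. Her cost for $S(z)$ exceeds $\epsilon(k+\|a-z\|_2^2)$ by an amount between $0$ and $O(\tau)$.

For an ordinary seller, any bundle with at least $9$ units of item $d$ costs more than $B$. Let $G_a$ be the distribution function of her cost for $S(a)$. That cost is her last coordinate plus an independent $O(\epsilon)$ term. So $G_a$ has slope exactly $1/k$ on $[3k/4,5k/4]$ for small $\epsilon$. Note that $\pi\to k$ as $\epsilon\to0$.

**Base mechanism.** If the other bid is special with location $z$, offer $(S(z),\pi)$ and $(10e_d,B/2)$. Otherwise offer $(T(z),k+\omega)$ for every $z$. Always include $(0,0)$, and break ties in favor of trade. This mechanism is IR and DSIC.

Two ordinary sellers do not trade. An ordinary and a special seller together receive at most $\pi+k+\omega=B$. Now consider two special sellers, with locations $a$ and $z$. The $S$-option gives either of them utility at most $B/2+\Delta-\omega-\epsilon\|a-z\|_2^2$, while $10e_d$ gives at least $B/2-10\tau$. Overspending therefore requires $\|a-z\|_2^2\le A\epsilon$. Hence
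$$\bar\gamma\le\mu^2(4A\epsilon)^{k/2}=(4A)^{k/2}\epsilon^{(d+21)/2},\qquad \operatorname{val}(\mathcal M)\ge2\tau\mu(1-\mu)\,\mathbb E_aG_a(\pi).\tag{14}$$

**Exact mechanisms.** Fix an exact mechanism. Profiles with two ordinary sellers contribute no utility, and those with two special sellers contribute at most $\tau\mu^2$.

Fix a special cost $y$ with location $a$. Suppose that seller $i$ has an ordinary cost $c$, the other seller has cost $y$, and the utility is positive. Their bundles are then within $\tau$ of $S(z)$ and $T(z)$, respectively, for some $z$. Let $\ell=\|a-z\|_2$, and let $p$ be seller $i$'s payment. IR and the budget give
$$\langle c,S(a)\rangle\le p+O(\epsilon\ell+\tau),\qquad p\le\pi-\ell^2+O(\tau).\tag{15}$$
For any constant $C_0$, we have $C_0\epsilon\ell-\ell^2/4\le C_0^2\tau$. It follows that $\langle c,S(a)\rangle\le\pi+O(\tau)$.

At the profile $(y,y)$, at least one seller is paid at most $B/2$. Suppose that $i$ is such a seller. She could report $c$, so DSIC gives the further bound
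$$p\le B/2+\epsilon(k+\ell^2)+O(\tau)=\pi-\Delta+\epsilon\ell^2+O(\tau).$$
Averaging this with the second inequality of (15) gives $p\le\pi-\Delta/2-\ell^2/4+O(\tau)$. For this seller, positive utility therefore requires $\langle c,S(a)\rangle\le\pi-\Delta/2+O(\tau)$.

Sum the probabilities of positive utility over the two positions that $y$ can occupy. For some $C=C(d)$, the sum is at most
$$G_a(\pi+C\tau)+G_a(\pi-\Delta/2+C\tau)=2G_a(\pi)-\tau,$$
where we choose $A=4C+2k$ and take $\epsilon$ small. Since $V\le\tau$, comparison with (14) shows that the loss is at least
$$\tau^2\mu(1-\mu)-\tau\mu^2=\Omega(\epsilon^{10}).$$
Finally, choose $\epsilon$ so that the bound on $\bar\gamma$ in (14) equals $\delta$. ∎

### D.3 Proof of Proposition 1

Let costs be uniform on $[0,1]$, with $B=2$ and $V=x_1+x_2$. Offer a seller price $H$ if the other bid is below $H^{-2}$, and price $1$ otherwise. The utility is $2$, the overspending probability is at most $2H^{-2}$, and $\mathbb E(P-B)_+=2(H-1)/H^2\le2/H$. By Theorem 1, our transformation loses at most $4\sqrt2/H\le6/H$.

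At every grid bid, the MILP of [1] caps the selected payment by the seller's proportional share $Bp_i/P$ of the budget. Suppose that the other seller's rounded bid is at least $H^{-2}$. At seller $i$'s grid bid $0$, her base payment is $1$ and the other seller's is $H$, so her cap is $2/(1+H)$.

A zero-cost seller selects the highest payment in her menu. Her transformed price is therefore at most $2/(1+H)$, and she trades with at most that probability. The other rounded bid is below $H^{-2}$ with probability at most $H^{-2}+h/2$. The total utility is thus at most
$$2\Big(\frac2{1+H}+\frac1{H^2}+\frac h2\Big)\le\frac6H+h.\qquad∎$$
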